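# When Privacy Noise Makes Distributed Online Mirror Descent Converge for Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the decisions of differentially private distributed online mirror descent approach the stationary points of a nonconvex cost. The costs are only $\beta$-smooth, the network is directed and time-varying, and the constraint set is a polytope. The step size is of order $t^{-\gamma}$ and the Laplace noise is of order $t^{-\nu}$. For the Euclidean mirror map we prove almost sure convergence in a range where neither sequence is square-summable, without any Sard-type condition. Counterexamples in sufficiently high dimension make this result exact in two cases. For the standard online step size $\gamma=1/2$ and random costs, convergence is guaranteed if and only if the mirror map is Euclidean and $1/4<\nu<1/2$. Thus convergence can fail at a constant privacy level per round, and it is restored when privacy is strengthened over time. For a constant privacy level ($\nu=\gamma\le1/2$) and a fixed global cost, convergence is guaranteed if and only if the mirror map is Euclidean and $\gamma>1/3$.

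**Keywords:** Nonconvex optimization; differential privacy; distributed mirror descent; almost sure convergence.

## 1. Introduction

In distributed online optimization, the nodes of a network receive a stream of local costs and exchange messages in order to minimize their sum. The messages can reveal the costs. A common remedy is to perturb them with Laplace noise, which gives differential privacy ([2]). Yuan et al. ([3]) combined this mechanism with mirror descent for strongly convex costs. For nonconvex costs, Lu and Wang ([4]) measured performance by a regret built on the first-order optimality condition.

Zhou and Li ([1]) proved that private distributed mirror descent over time-varying networks keeps this regret at $O(\sqrt T)$ when the step size and the noise are both of order $t^{-1/2}$. They interpreted the bound as convergence to a stationary point, for every admissible Bregman divergence. A regret bound concerns a time average, however. It leaves open whether the decisions themselves become stationary.

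Existing almost sure convergence results are of two kinds. Bertsekas and Tsitsiklis ([5]) treated all $\beta$-smooth costs, but with square-summable steps. Square-summability is also assumed for distributed and private algorithms in [6] and [7]. Benaïm ([8]), Mertikopoulos et al. ([9]) and Jin et al. ([10]) allowed larger steps, but used the property that the critical values of the cost have empty interior. This follows from Sard's theorem when the cost has as many derivatives as variables, and it can fail for $\beta$-smooth costs ([11]). Annealing results such as [12] concern a different schedule and convergence in probability. None of these results covers the setting of [1].

The difficulty is that noise of size $\sigma_t$ may raise the expected cost by an amount of order $\sigma_t^2$ in each round. When $\sum_t\sigma_t^2=\infty$, these increases might carry the decisions uphill through nearly stationary points, from where they fall, again and again. We show that this can happen when the noise covariance does not match the geometry of the mirror map, and that matched noise prevents it.

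**Table 1.** Almost sure convergence results for nonconvex costs.

| Reference | Square-summability | Sard-type condition | Constraint | Network |
|---|---|---|---|---|
| [5] | needed | not needed | none | one node |
| [6] | needed | needed | convex set | random |
| [8], [9], [10] | not needed | needed | none | one node |
| this paper | not needed | not needed | polytope | time-varying directed |

The contributions are the following.

First, we prove convergence for the Euclidean mirror map under the conditions $\sigma_t^2/\alpha_t\to0$ and $\sum_t\alpha_t\sigma_t^2<\infty$, where $\alpha_t=O(\sigma_t)$ is the step size and both sequences are powers of $t$ (Theorem 1). If the costs are random, we also require $\sum_t\alpha_t^4/\sigma_t^2<\infty$. The privacy noise then absorbs the sampling noise, whatever the covariance of the latter.

Second, we construct costs on which the algorithm has nonstationary accumulation points (Theorem 2). The failure can be caused by any non-Euclidean mirror map, by sampling noise that is not absorbed, or by a directed ring of three nodes. The two theorems together give the exact characterizations stated in the abstract (Theorem 3).

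The main step in the convergence proof is a Lyapunov function that is uniformly close to the cost and does not accumulate the terms $\sigma_t^2$. Its construction uses Jarzynski's identity ([13]) and the coupling proof of Wang's Harnack inequality ([14]). Using such an inequality to absorb discretization errors is related to the method of Altschuler and Chewi ([15]).

The counterexamples use Hajłasz's idea of obtaining Whitney's example from Assouad's embedding ([16]). Hurley ([17]) and Ríos-Zertuche ([18]) used failures of Sard's theorem to construct pathological gradient flows and nonsmooth subgradient sequences. Circulation caused by anisotropic noise is known in physics ([19]) and for stochastic gradient descent near a manifold of minimizers ([20]).

Section 2 states the problem, Section 3 describes the algorithm, Section 4 contains the analysis, and Section 5 concludes.

Notations: $\|\cdot\|$ is the Euclidean norm, $N_\Omega(x)$ is the normal cone, and $W_2$ is the quadratic Wasserstein distance. A bar denotes the average over the nodes. Constants $c,C>0$ do not depend on time and may change between lines. We write $a\asymp b$ if $c\le a/b\le C$, and $\tilde O$ hides powers of $\log t$.

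## 2. Preliminaries and Problem Description

### 2.1. Graph theory

At time $t$, the $N$ nodes communicate over a directed graph with weight matrix $A(t)=(a_{ij}(t))$. Node $i$ hears node $j$ if $a_{ij}(t)>0$.

**Assumption 1.** The matrices $A(t)$ are deterministic and doubly stochastic. Their diagonal entries and all their nonzero entries are bounded below by a positive constant. For some $B$, the union of any $B$ consecutive graphs is strongly connected.

By [21], there is then $\lambda\in(0,1)$ such that
$$\big|[A(t-1)\cdots A(r)]_{ij}-1/N\big|\le C\lambda^{t-r},\qquad t>r.\tag{1}$$

### 2.2. Problem description

Node $i$ receives a possibly random cost $f_t^i:\mathbb R^d\to\mathbb R$ in round $t$. Let $\mathcal F_t$ be the history before that round. The goal is to find stationary points of a function $F$ on a set $\Omega$.

**Assumption 2.** $\Omega\subset\mathbb R^d$ is a compact convex polytope with nonempty interior.

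**Assumption 3.** The functions $F$ and $f_t^i$ are $\beta$-smooth, that is, they have $\beta$-Lipschitz gradients. For $x\in\Omega$, $\|\nabla f_t^i(x)\|\le G$ and
$$\mathbb E\Big[\frac1N\sum_{i=1}^N\nabla f_t^i(x)\,\Big|\,\mathcal F_t\Big]=\nabla F(x).$$

The costs are called *exact* if $\frac1N\sum_if_t^i=F$ for every $t$.

**Example 1.** Fixed local costs are exact. So are local costs that vary arbitrarily while their sum stays fixed. If each node draws a fresh sample from its own distribution in each round, then $F$ is the population cost, and the costs are in general not exact.

**Definition 1.** A point $x\in\Omega$ is *stationary* if $-\nabla F(x)\in N_\Omega(x)$. An algorithm with decisions $x_t^i$ *converges* if, almost surely and for all $i$, we have $x_t^i-\bar x_t\to0$, the sequence $F(x_t^i)$ has a limit, and every accumulation point of $x_t^i$ is stationary.

## 3. Algorithm Design

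We study the algorithm of [1], with separate schedules for the step size and the noise. For a mirror map $\varphi$, let $D_\varphi(x,z)=\varphi(x)-\varphi(z)-\langle\nabla\varphi(z),x-z\rangle$.

**Assumption 4.** $\varphi$ is $C^\infty$ and $\omega$-strongly convex on $\mathbb R^d$.

We call $\varphi$ *Euclidean* if $\nabla^2\varphi$ is a constant multiple of the identity on $\Omega$.

**Algorithm 1.** Take $x_1^i\in\Omega$, $\alpha_t=\alpha_1t^{-\gamma}$ and $\sigma_t=\sigma_1t^{-\nu}$, where $\alpha_1,\sigma_1>0$ and $0<\gamma<1$. In round $t$, each node $i$ performs three steps.

1. Draw $\xi_t^i$, independently of the history, the current costs and the other nodes, with independent coordinates of density $(2\sigma_t)^{-1}e^{-|x|/\sigma_t}$. Broadcast $x_t^i+\xi_t^i$.
2. Compute $z_t^i=\sum_ja_{ij}(t)(x_t^j+\xi_t^j)$.
3. Set $x_{t+1}^i=\arg\min_{x\in\Omega}\{D_\varphi(x,z_t^i)+\alpha_t\langle\nabla f_t^i(x_t^i),x\rangle\}$.

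The optimality condition of the last step is
$$\nabla\varphi(x_{t+1}^i)-\nabla\varphi(z_t^i)+\alpha_t\nabla f_t^i(x_t^i)\in-N_\Omega(x_{t+1}^i).\tag{2}$$
The choice made in [1] is $\gamma=\nu=1/2$.

## 4. Algorithm Analyses

### 4.1. Differential privacy analysis

We recall the sensitivity bound of [1]. Given the messages through round $t$, the point $z_t^i$ is fixed. By (2), the values of $x_{t+1}^i$ under any two cost sequences then differ by at most $2G\alpha_t/\omega$. The next broadcast is therefore $\epsilon_t$-differentially private, with
$$\epsilon_t=\frac{2\sqrt d\,G\alpha_t}{\omega\sigma_{t+1}}\asymp t^{\nu-\gamma}.$$
Thus $\nu=\gamma$ gives a constant privacy level per round, and $\nu<\gamma$ gives privacy that strengthens with time.

### 4.2. Convergence analysis

Throughout this subsection, Assumptions 1–4 hold, $\varphi$ is Euclidean, and
$$\gamma/2<\nu\le\gamma,\qquad \gamma+2\nu>1,\qquad\text{and either the costs are exact or } 4\gamma-2\nu>1.\tag{3}$$
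After rescaling $\alpha_1$, we may assume $\nabla^2\varphi=I$ on $\Omega$.

Call round $t$ *regular* if all noise coordinates in it are at most $\sigma_t\log^2t$ in absolute value. This fails with probability at most $Nd\,e^{-\log^2t}$.

**Lemma 1.** If all rounds in $[t/2,t]$ are regular, then $\max_i\|x_t^i-\bar x_t\|=\tilde O(\sigma_t)$.

**Proof.** For $r\in[t/2,t]$, let $v=\sum_ja_{ij}(r)x_r^j\in\Omega$. Testing (2) against $v$ gives
$$\omega\|x_{r+1}^i-v\|\le\|\nabla\varphi(z_r^i)-\nabla\varphi(v)\|+\alpha_rG=\tilde O(\sigma_t).$$
Unroll this recursion from $\lceil t/2\rceil$ and apply (1). Of the conditions (3), only $0<\nu\le\gamma$ was used. ∎

The next lemma shows that a centered perturbation changes the law of the noise only to second order. See [22] for the Gaussian analogue.

**Lemma 2.** Let $\xi$ have a density $\rho$ with finite second moment, and let $\log\rho$ be $(C/\sigma)$-Lipschitz. Let $v$ be independent of $\xi$, with $\mathbb Ev=0$ and $\|v\|\le r\le C\sigma$. Then $W_2(\xi+v,\xi)=O(r^2/\sigma)$.

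**Proof.** The density $\rho_1$ of $\xi+v$ satisfies $\rho_1-\rho=-\operatorname{div}j$, where, because $\mathbb Ev=0$,
$$j(x)=\mathbb E\int_0^1v\,[\rho(x-sv)-\rho(x)]\,ds.$$
The Lipschitz bound gives $\|j\|\le Cr^2\rho/\sigma$ and $\rho_s:=(1-s)\rho+s\rho_1\ge c\rho$. The Benamou–Brenier formula yields $W_2^2\le\int_0^1\!\int\|j\|^2/\rho_s\,dx\,ds\le Cr^4/\sigma^2$. ∎

Divide time into blocks. Let $t_1=1$ and $s_{k,t}=\sum_{r=t_k}^{t-1}\alpha_r$, and let $t_{k+1}$ be the first $t$ with $s_{k,t}\ge1$. Put
$$h_k=s_{k,t_{k+1}},\qquad \tau_k=\frac{\sigma_{t_k}^2}{N\alpha_{t_k}},\qquad X_k=\bar x_{t_k}.$$
Then $h_k\to1$ and $k\asymp t_k^{1-\gamma}$, and $\tau_k$ is decreasing and comparable to a negative power of $k$. We compare block $k$ with the reflected diffusion
$$dY=-\nabla F(Y)\,ds+\sqrt{2\tau_k}\,dW+dK,\qquad Y\in\Omega,\quad dK/d|K|\in-N_\Omega(Y).\tag{4}$$
Let $P_k$ be its transition kernel over time $h_k$. We use three classical facts.

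- **Skorokhod map.** For each right-continuous path $w$ with left limits that starts in $\Omega$, there is a unique reflected path $w+K$ in $\Omega$. Here $K(0)=0$, and $K$ has locally bounded variation and the direction prescribed in (4) ([23]). On a polytope, the map $w\mapsto w+K$ is Lipschitz in the supremum norm ([24]).
- **Invariance.** The measure $e^{-F/\tau_k}dx$ on $\Omega$ is invariant for (4). Indeed, (4) is the limit as $n\to\infty$ of the unreflected diffusions with potentials $F+n\operatorname{dist}(\cdot,\Omega)^2$ ([25]), which preserve their Gibbs measures.
- **Strong approximation.** Consider $n$ i.i.d. centered variables with a finite moment generating function near zero. They can be coupled with i.i.d. Gaussians of the same variance so that the largest difference of partial sums has second moment $O(\log^2n)$ ([26]).

**Lemma 3.** On an enlarged probability space, there are a filtration $(\mathcal G_k)$, to which $(X_k)$ is adapted, and $\mathcal G_{k+1}$-measurable paths $Y^k$ with the following properties. Given $\mathcal G_k$, the path $Y^k$ is the diffusion (4) started at $X_k$, and
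$$\sum_k\mathbb E\max_{t_k\le t\le t_{k+1}}\|\bar x_t-Y^k(s_{k,t})\|^2<\infty.\tag{5}$$

**Proof.** Fix a large $k$. Write $\alpha,\sigma$ for the values at $t_k$, and $n=t_{k+1}-t_k\asymp1/\alpha$. All auxiliary variables are generated from variables already drawn and fresh independent randomness. Let $\mathcal G_k$ contain everything generated in earlier blocks.

*The noise.* Let $m_t=\nabla F(\bar x_t)-\frac1N\sum_i\nabla f_t^i(\bar x_t)$, which is a bounded martingale difference. The log-density of $\bar\xi_t$ is $(N\sqrt d/\sigma_t)$-Lipschitz, since this property survives convolution.

Apply Lemma 2 conditionally on the past in each round. This produces $\hat\xi_t$, independent of the past and distributed as $\bar\xi_t$, such that $\bar\xi_t+\alpha_tm_t-\hat\xi_t$ is a martingale difference with second moment $O(\alpha^4/\sigma^2)$. By Doob's inequality, the largest partial sum of these differences in the block has second moment $O(\alpha^3/\sigma^2)$. For exact costs, $m_t=0$ and this error is absent.

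Apply strong approximation to each coordinate of $\hat\xi_t/\sigma_t$, and then sum by parts. We obtain i.i.d. Gaussian vectors $g_t$ of covariance $(2/N)I$ such that the largest partial sum of $\hat\xi_t-\sigma_tg_t$ has second moment $\tilde O(\sigma^2)$.

Let $W$ be a Brownian motion, independent of $\mathcal G_k$, with increment $\sqrt{N\alpha_t/2}\,g_t$ on $[s_{k,t},s_{k,t+1}]$. Since $n/t_k=O(1/k)$, the corresponding increment of $\sqrt{2\tau_k}W$ is $(1+O(1/k))\sigma_tg_t$. Its largest oscillation on one of these intervals has second moment $\tilde O(\sigma^2)$. Hence the uniform distance between $\sqrt{2\tau_k}W$ and the step path with increments $\bar\xi_t+\alpha_tm_t$ has second moment at most
$$\delta_k^2=\tilde O(\sigma^2)+O(\alpha^3/\sigma^2)+O(k^{-2}),$$
without the middle term for exact costs. Let $Y^k$ solve (4) with this $W$.

*The reflection.* Suppose all rounds in $[t_k/2,t_{k+1}]$ are regular. The complementary events contribute a finite amount to (5), because $\Omega$ is bounded.

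All derivatives of $\varphi$ of order at least three vanish on $\Omega$. So $\nabla\varphi(z)-z$ differs from its constant value on $\Omega$ by $O(\operatorname{dist}(z,\Omega)^j)$ near $\Omega$, for every $j$. Averaging (2) and using Lemma 1, we get
$$\bar x_{t+1}=\bar x_t-\alpha_t\nabla F(\bar x_t)+\bar\xi_t+\alpha_tm_t+\bar\kappa_t+\tilde O(\alpha\sigma),\qquad \kappa_t^i\in-N_\Omega(x_{t+1}^i).$$

Consider the facets that contain at least one $x_{t+1}^i$. Each lies within $\tilde O(\sigma)$ of $\bar x_{t+1}$. Since $\Omega$ is compact and has finitely many facets, they have a common point when $k$ is large. Hoffman's error bound then gives a point $\hat x_{t+1}\in\Omega$ on all of them with $\|\hat x_{t+1}-\bar x_{t+1}\|=\tilde O(\sigma)$. In particular, $\bar\kappa_t\in-N_\Omega(\hat x_{t+1})$.

Put $\hat x_{t_k}=X_k$. The step path $\hat x(s)$ is therefore exactly the Skorokhod reflection of
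$$X_k-\int_0^s\nabla F(\hat x(r))\,dr+\sqrt{2\tau_k}\,W(s)+e(s),$$
where $\sup_s\|e(s)\|$, restricted to the regular event, has second moment of the same form as $\delta_k^2$. The Lipschitz property and Grönwall's inequality give $\sup_s\|\hat x(s)-Y^k(s)\|\le C\sup_s\|e(s)\|$.

Finally, a sum over blocks is comparable to the sum over rounds with weights $\alpha_t$. Hence (3) gives $\sum_k\delta_k^2<\infty$. ∎

The next lemma is Wang's Harnack inequality. We include the coupling argument of [14] for the reflected process.

**Lemma 4.** For every bounded measurable $g\ge0$ and all $x,x'\in\Omega$,
$$(P_kg(x))^2\le e^{C\|x-x'\|^2/\tau_k}\,P_k(g^2)(x').\tag{6}$$

**Proof.** Run $Y$ from $x$. Run a reflected process $Y'$ from $x'$ with the same $W$ and with drift
$$-\nabla F(Y)+\|x-x'\|\frac{Y-Y'}{\|Y-Y'\|}$$
until the two meet, and let them coincide afterwards. Normal cones are monotone, so $\|Y-Y'\|$ decreases at rate at least $\|x-x'\|$. The processes meet by time $1\le h_k$.

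The drift of $Y'$ is $-\nabla F(Y')+v$, where $\|v\|\le(1+\beta)\|x-x'\|$ and $v=0$ after time 1. Let $R$ be the Girsanov density that removes $v$. Then $\mathbb ER^{-1}\le\exp((1+\beta)^2\|x-x'\|^2/(2\tau_k))$. Now use $(\mathbb Eg(Y'_{h_k}))^2\le\mathbb E[Rg^2(Y'_{h_k})]\,\mathbb ER^{-1}$. ∎

We can now construct the Lyapunov function.

**Lemma 5.** There are measurable functions $L_k$ on $\Omega$, $k\ge2$, with $0\le L_k-F\le C\tau_k\log k$ and
$$P_kL_{k+1}(x)\le L_k(x')+C\|x-x'\|^2\qquad\text{for all }x,x'\in\Omega.\tag{7}$$

**Proof.** Let $\mu_k=2\tau_{\lceil k/2\rceil}$, so that $\mu_k\le C\tau_k$. For a horizon $n$, set $L_n=F$ and define backwards
$$L_k=\max\big\{F,\ \mu_k\log P_ke^{L_{k+1}/\mu_k}\big\}.\tag{8}$$
We claim that, for every constant $\eta\ge0$,
$$L_{2m}\le F+\eta\quad\Longrightarrow\quad L_m\le F+\eta+C\tau_m\log m.\tag{9}$$

Let $F_l$ be the value of $F$ at time $l$ along the Markov chain with kernels $P_l$. Write $\mathbb E_{k,x}$ for this chain started at $x$ at time $k$, and put
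$$H_k(x)=\mathbb E_{k,x}\exp\Big(\max_{k\le l\le2m}\frac{F_l}{2\tau_m}\Big),\qquad U(x)=\mathbb E_{m,x}\exp\Big(\max_{m\le l\le2m}\frac{F_l-F_m}{\tau_m}\Big).$$
The quantity $\mu\log P_ke^{g/\mu}$ is nonincreasing in $\mu$, and $\mu_k\ge2\tau_m$ for $k\le2m$. Also $H_k\ge\max\{e^{F/(2\tau_m)},P_kH_{k+1}\}$. Backward induction therefore gives
$$L_m\le\eta+2\tau_m\log H_m.$$

If $F_l$ is the largest of $F_m,\dots,F_{2m}$, then, because $\tau_j$ decreases,
$$\sum_{j=m}^{l-1}\frac{F_{j+1}-F_j}{\tau_j}=\frac{F_l-F_m}{\tau_m}+\sum_{j=m+1}^{l-1}\Big(\frac1{\tau_j}-\frac1{\tau_{j-1}}\Big)(F_l-F_j)\ge\frac{F_l-F_m}{\tau_m}.$$
By invariance, the kernel $e^{-F(x)/\tau_j}P_j(x,dy)e^{F(y)/\tau_j}$ maps Lebesgue measure on $\Omega$ to itself. Hence
$$\int_\Omega U\,dx\le\sum_{l=m}^{2m}\int_\Omega\mathbb E_{m,x}\exp\Big(\sum_{j=m}^{l-1}\frac{F_{j+1}-F_j}{\tau_j}\Big)dx=(m+1)\operatorname{vol}\Omega.$$

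For $\|x-x'\|\le\tau_m$, inequality (6), Jensen's inequality and the Lipschitz continuity of $F$ on $\Omega$ give
$$(P_mH_{m+1}(x))^2e^{-F(x)/\tau_m}\le CU(x').$$
The points $x'\in\Omega$ in this ball have volume at least $c\tau_m^d$. Average over them, and use $H_m\le e^{F/(2\tau_m)}+P_mH_{m+1}$. This gives $H_m^2\le Cm\tau_m^{-d}e^{F/\tau_m}$, which proves (9).

The functions $L_m$ increase with the horizon $n$. Taking $n=2^jm$ and iterating (9), we find
$$L_m-F\le C\sum_{j\ge0}\tau_{2^jm}\log(2^jm)\le C\tau_m\log m.$$
So their limits as $n\to\infty$ exist and satisfy (8). Finally, Jensen's inequality and (6) give
$$P_kL_{k+1}(x)\le2\mu_k\log P_ke^{L_{k+1}/(2\mu_k)}(x)\le\mu_k\log P_ke^{L_{k+1}/\mu_k}(x')+C\frac{\mu_k}{\tau_k}\|x-x'\|^2,$$
and (7) follows. ∎

**Theorem 1.** Suppose Assumptions 1–4 hold, $\varphi$ is Euclidean, and (3) holds. Then Algorithm 1 converges.

**Proof.** Consensus follows from Lemma 1 and the Borel–Cantelli lemma. Let $Y_{k+1}=Y^k(h_k)$. By (7),
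$$\mathbb E[L_{k+1}(Y_{k+1})\mid\mathcal G_k]=P_kL_{k+1}(X_k)\le L_k(Y_k)+C\|X_k-Y_k\|^2.$$
The last terms are summable by (5). By the Robbins–Siegmund theorem, the bounded sequence $L_k(Y_k)$ converges almost surely. Since $L_k\to F$ uniformly and $X_k-Y_k\to0$, the sequence $F(X_k)$ converges too.

Let $\phi_s$ be the projected gradient flow, that is, (4) without noise. The distance between $Y^k(s)$ and $\phi_s(X_k)$ is at most $C\sqrt{\tau_k}\sup_s\|W(s)\|$, which tends to zero almost surely. Together with (5), this gives
$$\max_{t_k\le t\le t_{k+1}}\|\bar x_t-\phi_{s_{k,t}}(X_k)\|\to0.$$
If $X_k\to x^*$ along a subsequence, then $X_{k+1}\to\phi_1(x^*)$ along it. Therefore
$$0=F(x^*)-F(\phi_1(x^*))=\int_0^1\|\dot\phi_s(x^*)\|^2ds.$$
So $x^*$ is stationary, and the entire blocks along this subsequence converge to $x^*$. Compactness of $\Omega$ completes the proof. ∎

**Remark 1.** Isotropy of the noise enters through the invariance of $e^{-F/\tau_k}dx$. For $\varphi(x)=\frac12x^THx$, replacing $\xi_t^i$ by $H^{-1/2}\xi_t^i$ gives the Euclidean algorithm in the variable $H^{1/2}x$, so Theorem 1 applies. The next subsection shows that convergence can fail without this replacement.

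### 4.3. Nonconvergence analysis

The counterexamples share one mechanism. A variable $w$ is confined near a bounded curve of infinite length, along which a small drift pushes it forward. Its progress slowly tilts a double well in another variable $y$ back and forth. This forces $y$ to cross a nonstationary region infinitely often.

Let $\gamma/2<\nu\le\min\{\gamma,1/2\}$, and put
$$\kappa=2\nu-\gamma,\qquad J=\lfloor2(1-\nu)/\kappa\rfloor+1\ge3,\qquad d_0(\gamma,\nu)=2J+9.$$
For $d\ge d_0$, write $X=(w,u,y)\in\mathbb R^{d-3}\times\mathbb R^2\times\mathbb R$.

For large $s$, let $\theta(s)=\sin\log\log\log s$, so that $\theta'(s)=o(1/s)$. By Assouad's theorem ([27]), there is $g:[-1,1]\to\mathbb R^3$ with $\|g(a)-g(b)\|\asymp|a-b|^{1/2}$. Let $\tilde g$ be the convolution of $g\circ\theta$ with a smooth, compactly supported probability density. Then $\tilde g-g\circ\theta$ and every derivative of $\tilde g$ are $O(s^{-1/2})$. Identifying $\mathbb C$ with $\mathbb R^2$, define
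$$\Gamma(s)=\big(e^{\mathrm is},e^{\mathrm is^{(J-1)/J}},\dots,e^{\mathrm is^{1/J}},e^{\mathrm i\log s},s^{-1/J},\tilde g(s),0,\dots,0\big)\in\mathbb R^{d-3}.$$
This curve and all its derivatives are bounded, and $\|\Gamma'(s)\|\to1$.

Let $q=\kappa/(2-\gamma-2\nu)$, which lies in $(1/J,1]$. For $\ell_0>0$, put $\ell(s)=\ell_0s^{-q}$ and let $\psi'(s)=1/\ell(s)$. Let $\chi$ be a smooth, compactly supported function on $\mathbb R^2$ that equals one on the unit disc. For a smooth periodic symmetric $2\times2$ matrix $Q(\psi)$, define
$$M(s,u)=\tfrac12\|u\|^2+\tfrac12\chi(u/\ell)\,u^T(Q(\psi)-I)u.$$
We take $Q$ so close to $I$ that $u^T\nabla_uM\ge\frac12\|u\|^2$. For large $s$, we have $\|\nabla_uM\|+|\partial_sM|\le C\|u\|$, with $C$ independent of $\ell_0$.

**Lemma 6.** Let $\rho(s)=c_0s^{-1/J}$, with $c_0$ small, and let $s_0$ be large. Each point $w$ of the open tube
$$\mathcal T=\{\Gamma(s)+n:\ s>s_0,\ n\perp\Gamma'(s),\ \|n\|<\rho(s)\}$$
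determines $s=S(w)$ and $n=n(w)$. These functions have bounded derivatives of every order, $\nabla(\frac12\|n\|^2)=n\perp\nabla S$, and $\nabla S=\Gamma'(s)+o(1)$. On $\mathcal D=\mathcal T\times\{\|u\|<1\}\times(-3,3)$, the function
$$F_0(X)=\tfrac12\|n\|^2+M(s,u)+\tfrac14y^4-\tfrac12y^2-\theta(s)y$$
agrees with a function on $\mathbb R^d$ that has a Lipschitz gradient and is supported in a ball independent of $\ell_0$.

**Proof.** Let $s'\ge s+1$. Let $\Delta_0$ be the increment of $\log s$ over $[s,s']$, and let $\Delta_j$ be that of $s^{j/J}$ for $1\le j\le J$. Take the smallest $j$ with $\Delta_j\ge1$.

If $j=0$, then the coordinate $s^{-1/J}$ changes by at least $cs^{-1/J}$. Otherwise $s'<es$, and so $1>\Delta_{j-1}\ge cs^{-1/J}\Delta_j$. In both cases $\|\Gamma(s')-\Gamma(s)\|\ge cs^{-1/J}$. For $|s'-s|\le1$, the first component gives $\|\Gamma(s')-\Gamma(s)\|\ge c|s'-s|$.

Since the curvature is bounded, the normal coordinates are unique even in the tube of radius $3\rho$. The stated properties follow from $\nabla S=\Gamma'/(\|\Gamma'\|^2-n^T\Gamma'')$.

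It remains to extend $\theta(S(w))$ and $F_1=\frac12\|n\|^2+M-\frac12\|u\|^2$, after which we multiply $F_0$ by a fixed cutoff. By Whitney's extension theorem ([28]), a function $f$ extends with a Lipschitz gradient if
$$\|\nabla f(X')-\nabla f(X)\|\le C\|X'-X\|,\qquad |f(X')-f(X)-\nabla f(X)^T(X'-X)|\le C\|X'-X\|^2.$$
Let $s\le s'$. If $\|w-w'\|\le\rho(s)$, the segment between $w$ and $w'$ lies in the wider tube. Both functions have bounded Hessians there, so the inequalities hold.

Suppose instead that $\|w-w'\|>\rho(s)$. Since $\ell\le\rho$ for large $s$, both gradients are $O(\rho(s))$ and $F_1=O(\rho(s)^2)$ at the two points. Moreover,
$$|\theta(s)-\theta(s')|^{1/2}\le C\|\Gamma(s)-\Gamma(s')\|+Cs^{-1/2}\le C\|w-w'\|.$$
The inequalities again follow. ∎

Let $\varsigma_t$ be a positive multiple of $t^{-\nu}$, and in this subsection put $\tau_t=\varsigma_t^2/\alpha_t\asymp t^{-\kappa}$. We consider adapted recursions
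$$X_{t+1}=X_t-\alpha_t\Pi_t\nabla F_0(X_t)+\varsigma_t\zeta_t+\tilde O(\varsigma_t^2),\qquad t\ge t_0.\tag{10}$$
Here $\mathbb E[\zeta_t\mid\mathcal F_t]=0$ and $\zeta_t=\tilde O(1)$. The matrix $\Pi_t$ is $\mathcal F_t$-measurable, is block diagonal with respect to $((w,u),y)$, and satisfies $\|\Pi_t-I\|\le\varepsilon$. All asymptotic bounds are deterministic and uniform in $t_0$.

Put $s_t=S(w_t)$, $V_0=\|n\|^2+\|u\|^2$ and $V=V_0+(|y|-2)_+^2$. Let $b_t=b_1t^p$, where
$$\kappa/2\le p\le1-\nu,\qquad 2p+2\nu>1.\tag{11}$$
Fix a sufficiently small $\delta>0$, depending only on the exponents. Let $T$ be the first $t\ge t_0$ at which $X_t\notin\mathcal D$, or $V(X_t)>t^\delta\tau_t$, or $s_t<b_t$. We need (10) only for $t<T$.

An adapted process $Z_t$ is a *progress variable* if, whenever $t$ is large, $t<T$ and $s_t\le4b_t$,
$$|Z_t-s_t|\le1,\qquad |Z_{t+1}-Z_t|\le t^{2\delta}\varsigma_t,\qquad \mathbb E[Z_{t+1}-Z_t\mid\mathcal F_t]\ge2(b_{t+1}-b_t).\tag{12}$$

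**Lemma 7.** Let $\varepsilon$ be below a threshold that depends only on $Q$ and $\chi$, and suppose a progress variable exists. Suppose $V(X_{t_0})<\tau_{t_0}$ and $3b_{t_0}<s_{t_0}<4b_{t_0}$. Then, with probability tending to one as $t_0\to\infty$, we have $T=\infty$ and $\limsup_t\|\nabla F_0(X_t)\|\ge1/10$.

**Proof.** Before $T$ the steps are $\tilde O(\varsigma_t)$, so $s_t=\tilde O(t^{1-\nu})$. By the choice of $J$ and $\delta$, both $\sqrt V$ and the next step are $o(\rho(s_t))$. Hence $X_{t+1}\in\mathcal D$, and only the other two causes of stopping remain.

*Confinement.* For $\Pi_t=I$ we have $\nabla V^T\nabla F_0\ge V$. By (11), $\theta'(s_t)=o(\sqrt{\tau_t})$, so the $(w,u)$ part of $\nabla F_0$ has norm at most $C\sqrt V+o(\sqrt{\tau_t})$. The block structure now gives $\nabla V^T\Pi_t\nabla F_0\ge V/2-\tau_t$.

The increment of $V$ is $\tilde O(\varsigma_t\sqrt V+\varsigma_t^2)$. For a fixed integer $j\ge2$, Taylor's formula and Young's inequality give, on $\{t<T\}$,
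$$\mathbb E[V^j(X_{t+1})\mid\mathcal F_t]\le(1-\alpha_t/2)V^j+\tilde O(\varsigma_t^2V^{j-1}+\varsigma_t^{2j})\le(1-\alpha_t/4)V^j+\alpha_t\tilde O(\tau_t^j).$$
Since $t\alpha_t\to\infty$, induction yields $\mathbb E[V^j(X_t)\mathbf 1_{t\le T}]=\tilde O(\tau_t^j)$. Take $j>2/\delta$. By Markov's inequality and a union bound, the probability of stopping because of $V$ tends to zero.

*Progress.* Let $\mathcal M_t$ be the martingale that sums the centered increments of $Z$ over the rounds before $t$ to which (12) applies. Suppose $s_T<b_T$. Let $r\ge t_0$ be the first index such that $s_t\le4b_t$ throughout $[r,T]$. Then $s_r\ge3b_r$, and (12) gives
$$\mathcal M_T-\mathcal M_r\le(b_T+2)-(3b_r-1)-2(b_T-b_r)\le-b_T.$$
So $|\mathcal M_t|\ge b_t/2$ for some $t$. By the Hájek–Rényi inequality for martingales, this has probability at most $4\sum_{t\ge t_0}t^{4\delta}\varsigma_t^2/b_t^2$, which tends to zero by (11).

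*The double well.* On $\{T=\infty\}$, $s_t$ lies between two positive powers of $t$, so $\theta(s_t)-\theta(t)\to0$. Suppose $\limsup_t|\partial_yF_0(X_t)|<1/10$. Then eventually
$$|y_t^3-y_t-\theta(t)|\le1/5.$$
Take a late interval on which $\theta(t)$ increases from nearly $-1$ to nearly $1$. On it, $y_t$ moves from below $-1$ to above $1$ in vanishing steps. When it passes $-1/2$, we have $\theta(t)\ge3/8-1/5-o(1)>0$. When it later passes $1/2$, we similarly have $\theta(t)<0$. This contradicts the monotonicity of $\theta$ on the interval. ∎

Anisotropic noise supplies a progress variable.

**Lemma 8.** Let $\Sigma$ be a covariance matrix whose $u$-block is $\Sigma_u=\operatorname{diag}(1+\eta,1-\eta)$, with $0<\eta\le1$. There are $Q$ and $\varepsilon>0$, independent of the constant factors in $\alpha_t$ and $\varsigma_t$, with the following property. For suitable $\ell_0$ and $b_t$, every recursion (10) with $\|\operatorname{Cov}(\zeta_t\mid\mathcal F_t)-\Sigma\|\le\varepsilon$ has a progress variable.

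**Proof.** *Choice of $Q$.* Let $O$ be the rotation by the angle $\psi/2$, and let $a_1=-h\sin\psi$ with $h>0$ small. Set
$$Q=e^{a_0}\,O\operatorname{diag}(e^{a_1},e^{-a_1})\,O^T,$$
where $a_0(\psi)$ is chosen below. Let $R(\psi)$ be the symmetric solution of $QR+RQ=Q'$.

In the basis given by $O$, the matrix $R$ has diagonal entries $(a_0'\pm a_1')/2$ and off-diagonal entry $\frac12\tanh a_1$. The matrix $\Sigma_u$ has diagonal entries $1\pm\eta\cos\psi$ and off-diagonal entry $-\eta\sin\psi$. Therefore
$$\operatorname{tr}(R\Sigma_u)=a_0'+\eta(a_1'\cos\psi-\sin\psi\tanh a_1).$$
By integration by parts, the second term has the same mean over a period as $\eta(a_1-\tanh a_1)\sin\psi$. This mean is negative; call it $-2c_1$. Choose a periodic $a_0=O(h)$ that cancels the oscillating part. Then $Q=I+O(h)$ and
$$\operatorname{tr}(R\Sigma_u)\equiv-2c_1<0.\tag{13}$$

*Choice of $Z$.* For $K\ge1$, define $b_t$ by $\ell(b_t)=K\sqrt{\tau_t}$. Then $p=1-\gamma/2-\nu$, and (11) holds because $\nu\le1/2$ and $\gamma<1$. Let
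$$Z=s-Z_1-C_1Z_2,\qquad Z_1=\frac{u^TR(\psi)u}{2\ell},\qquad Z_2=\frac{V_0^2}{\ell^3}.$$
Suppose $t<T$ and $s_t\le4b_t$, and drop the index $t$. Put $\varrho=\sqrt{V_0}/\ell$ and $D=\varsigma^2/\ell$. Then
$$\varrho\le4t^{\delta/2},\qquad K^2D/16\le\alpha\ell\le K^2D.$$
In the following estimates, the constants $C$ and those in $O(\cdot)$ do not depend on $C_1$, $K$, $\varepsilon$, $\ell_0$, or the constant factors in $\alpha_t$ and $\varsigma_t$.

*First-order terms.* Apart from the centered noise, the increment of $(w,u)$ is
$$-\alpha\,(n+\partial_sM\,\nabla S,\ \nabla_uM)\tag{14}$$
plus a remainder of norm at most $\alpha\ell(C\varepsilon\varrho+o(1))$. Since $\|\nabla Z\|\le C(1+C_1)(1+\varrho^3)$, the remainder contributes at most $C(1+C_1)(\varepsilon+o(1))\alpha\ell(1+\varrho^4)$ in absolute value.

The cutoff acts only where $\|u\|\ge\ell$. Hence
$$\partial_sM=\frac{u^TQ'u}{2\ell}+O(\ell\varrho^4),\qquad \nabla_uM=Qu+O(\ell\varrho^3),\qquad |\partial_sM|\le C\ell\min\{1,\varrho^2\}.$$
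Recall that $n\perp\nabla S$ and $2u^TRQu=u^TQ'u$. The derivatives of $s$ and of $Z_1$ along (14) are therefore both equal to
$$-\frac{\alpha}{2\ell}u^TQ'u+O(\alpha\ell\varrho^4)+o(\alpha\ell\varrho^2),$$
and their leading terms cancel in $Z$. The derivative of $Z_2$ along (14) is at most $-(2-o(1))\alpha\ell\varrho^4$. Fix $C_1$ so large that the derivative of $Z$ along (14) is at least $\alpha\ell\varrho^4-o(\alpha\ell)$.

*Higher-order terms.* The matrix $\ell\nabla^2Z$ equals $-R$ in the $u$-block and zero elsewhere, up to an error $O((1+C_1)(\varrho+\varrho^2))+o(1)$. By (13), the second-order noise term has conditional mean at least
$$D\,[\,c_1-C\varepsilon-o(1)-C(1+C_1)(\varrho+\varrho^2)\,].$$
The third derivatives of $Z$ are at most $C(1+C_1)(1+\varrho)^4/\ell^2$, and $\varsigma/\ell\asymp\sqrt\alpha$. So all remaining Taylor terms are at most $t^{C\delta}\sqrt\alpha\,D=o(D)$.

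*Choice of constants.* Altogether, for a constant $C_2$,
$$\frac{\mathbb E[Z_{t+1}-Z_t\mid\mathcal F_t]}{D}\ge c_1-C_2(\varrho+\varrho^2)+\frac{K^2}{16}\varrho^4-C_2K^2(\varepsilon+o(1))(1+\varrho^4).$$
Choose $K$ so that $C_2(\varrho+\varrho^2)\le c_1/4+K^2\varrho^4/32$ for all $\varrho\ge0$. Then choose $\varepsilon$ so that the right side is at least $c_1/2$ for large $t$.

The drift of $Z$ is now at least $c_1\alpha_t\sqrt{\tau_t}/(2K)$, which is a positive multiple of $t^{p-1}$ independent of $\ell_0$. Since $b_1$ is proportional to $\ell_0^{1/q}$, a small $\ell_0$ gives the last inequality in (12). The first two follow from the bounds on $\varrho$ and $\nabla Z$. ∎

**Theorem 2.** Suppose Assumptions 2 and 4 hold. In cases (b)–(d), suppose also that $d\ge d_0(\gamma,\min\{\nu,\gamma\})$. In each case below there is an instance of the stated type, satisfying Assumptions 1 and 3, on which Algorithm 1 has a nonstationary accumulation point with positive probability, from any initial decisions.

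- (a) $\nu\le\gamma/2$: one node with a fixed cost.
- (b) $\varphi$ is not Euclidean and $\gamma/2<\nu\le\min\{\gamma,1/2\}$: one node with a fixed cost.
- (c) $\gamma\le1/2$ and $\nu\ge\gamma$: one node with i.i.d. costs.
- (d) $\varphi$ is Euclidean and $\nu=\gamma\le1/3$: a fixed directed ring of three nodes with fixed costs.

**Proof.** *Case (a).* Let $F=\frac12\|x-x^0\|^2$ with $x^0$ interior, so that $x^0$ is the only stationary point. If $x_t\to x^0$, then (2) gives $x_{t+1}-x_t-\xi_t=o(\alpha_t)$. The sums of $\xi_t$ over the blocks of Section 4.2 must then tend to zero.

These sums are independent, their variances are bounded below, and their kurtoses are bounded. By the Paley–Zygmund inequality and the second Borel–Cantelli lemma, they tend to zero with probability zero.

In the other cases we condition on all rounds $t\ge t_0$ being regular. This event has positive probability. Given it, the noises remain independent and symmetric, and their variances change by factors $1-o(1)$.

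*Cases (b) and (c).* In (b), take $f_t=F$ and $v_t=0$. In (c), take $f_t(x)=F(x)+v_t^Tx$, where $v_t=\pm v$ with independent fair signs. Let $\nu'=\min\{\nu,\gamma\}$, and use the preceding construction with $\nu'$ in place of $\nu$.

Write $H=\nabla^2\varphi$. On compact subsets of the interior of $\Omega$, (2) gives
$$x_{t+1}=x_t-\alpha_tH(x_t)^{-1}\nabla F(x_t)+e_t+\tilde O(t^{-2\nu'}),\qquad e_t=\xi_t-\alpha_tH(x_t)^{-1}v_t.$$
The conditional covariance of $t^{\nu'}e_t$ is $\Sigma_0(x_t)+o(1)$, for a continuous matrix function $\Sigma_0$.

We need an interior point $x^0$ at which $H^{1/2}\Sigma_0H^{1/2}$ is not scalar. In (c), any large $v$ achieves this. In (b), this matrix is a multiple of $H$. If $H=c(x)I$ throughout the interior, then $\partial_jc=\partial_i\partial_i\partial_j\varphi=0$ for $i\ne j$, and $\varphi$ would be Euclidean.

Choose an orthogonal matrix $O_0$ and put $L=O_0H(x^0)^{1/2}$, so that $L\Sigma_0(x^0)L^T$ is a multiple of a matrix $\Sigma$ as in Lemma 8. Start with the coordinates $L(x-x^0)$ and keep the last one, $y$. Replace the others by the functions that agree with them on $\{y=0\}$ and are constant along the flow of $H^{-1}\nabla y$.

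This defines a local diffeomorphism $\Psi$ with $D\Psi(x^0)=L$. The matrix $\Pi=D\Psi\,H^{-1}D\Psi^T$ is block diagonal and equals $I$ at $x^0$. Set
$$X=\Psi(x)/\varepsilon_0,\qquad F(x)=\varepsilon_0^2F_0(X),$$
and extend $F$ by zero. For small $\varepsilon_0$, the function $F$ has a Lipschitz gradient and is supported in the interior of $\Omega$. The process $X_t$ satisfies (10) and the covariance condition of Lemma 8, with $\varsigma_t$ a multiple of $t^{-\nu'}/\varepsilon_0$. The choice of $\varepsilon_0$ is not circular, because $\varepsilon$ does not depend on this multiple and $\ell_0$ is chosen afterwards.

The Laplace density is positive everywhere. So $x_{t_0}$ lies in the open starting set of Lemma 7 with positive probability. For large $t_0$, that lemma gives an interior accumulation point with nonzero gradient, with positive probability.

*Case (d).* Take $Q\equiv I$, so that $F_0$ has bounded third derivatives on $\mathcal D$. Use the same scaling with $\Psi(x)=x-x^0$, normalize $\nabla^2\varphi=I$, and work in the coordinates $X$. Index the nodes modulo 3 and put $a_{jj}=a_{j,j-1}=1/2$.

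Let $\mathsf z\in\mathbb C$ denote the first two coordinates, let $*$ denote conjugation, and put $\varpi=e^{2\pi\mathrm i/3}$. Node $j$ receives the cost
$$F_0(X)+\tfrac\Lambda2\operatorname{Re}(\varpi^{-j}\mathsf z^2).$$
The added terms sum to zero, and their gradients are $\Lambda\varpi^j\mathsf z^*$.

The weight matrix is invertible. So with positive probability the three decisions at time $t_0$ are within $\alpha_{t_0}$ of one another, and their average lies in the starting set of Lemma 7. As in Lemma 1, the disagreement then stays $\tilde O(\alpha_t)$.

Let $X_t$ be the average, and put $E_t=\frac13\sum_j\varpi^j(\mathsf z_t^j)^*=\tilde O(\alpha_t)$. Complex terms below act on the first two coordinates. For $t<T$,
$$X_{t+1}=X_t-\alpha_t\nabla F_0(X_t)-\Lambda\alpha_tE_t+e_t+\tilde O(\alpha_t^3),$$
$$E_{t+1}=E_t-\tfrac{1-\varpi}2E_t-\Lambda\alpha_t\mathsf z_t+e_t'+\tilde O(\alpha_t^2).$$
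Here $e_t$ and $e_t'$ are conditionally centered and $\tilde O(\alpha_t)$. Their second moments are at most $C\alpha_t^2$, with $C$ independent of $\Lambda$. The first line has the form (10).

Let $\mu=2/(1-\varpi)=1+\mathrm i/\sqrt3$ and $\hat w_t=w_t-\Lambda\mu\alpha_tE_t$. The terms in $E_t$ cancel, and
$$\mathbb E[\hat w_{t+1}-\hat w_t\mid\mathcal F_t]=-\alpha_t\nabla_wF_0(X_t)+\Lambda^2\alpha_t^2\mu\,\mathsf z_t+o(\alpha_t^2).$$
Take $b_t=t^{1-2\gamma}$, which satisfies (11), and $Z_t=S(\hat w_t)$. Since $\gamma\le1/3$,
$$\nabla S^T\nabla_wF_0=-\|\nabla S\|^2\theta'(s_t)y_t=o(1/b_t)=o(\alpha_t).$$
Also $\mathsf z_t=e^{\mathrm is_t}+o(1)$, and the first component of $\nabla S$ is $\mathrm ie^{\mathrm is_t}+o(1)$. Taylor's formula gives
$$\mathbb E[Z_{t+1}-Z_t\mid\mathcal F_t]\ge\big(\Lambda^2/\sqrt3-C-o(1)\big)\alpha_t^2,$$
with $C$ independent of $\Lambda$. For large $\Lambda$, the process $Z_t$ is a progress variable, and Lemma 7 applies. ∎

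**Theorem 3.** Suppose Assumptions 2 and 4 hold. If $\nu>\gamma/2$, suppose also that $d\ge d_0(\gamma,\min\{\nu,\gamma\})$.

- (i) Let $\gamma=1/2$. Algorithm 1 converges on all instances satisfying Assumptions 1 and 3 if and only if $\varphi$ is Euclidean and $1/4<\nu<1/2$.
- (ii) Let $\nu=\gamma\le1/2$. Algorithm 1 converges on all such instances with exact costs if and only if $\varphi$ is Euclidean and $\gamma>1/3$.

**Proof.** In both cases the stated conditions imply (3), so sufficiency follows from Theorem 1. Necessity follows from Theorem 2(a)–(c) for (i), and from Theorem 2(b) and (d) for (ii). ∎

**Remark 2.** For the schedule $\gamma=\nu=1/2$ of [1], we have $d_0=15$. With exact costs on a polytope, the squared Euclidean distance always gives convergence. For $d\ge15$, every non-scalar Mahalanobis distance can fail, although it satisfies the assumptions of the regret bound in [1]. With random costs, the Euclidean distance can fail as well. It converges again once the privacy level is tightened to $\epsilon_t\asymp t^{-a}$ with any $0<a<1/4$.

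## 5. Conclusion

Laplace noise that matches the mirror geometry gives almost sure convergence to the stationary set for all $\beta$-smooth costs, without square-summability and without a Sard-type condition. For the step size $t^{-1/2}$, and for a constant privacy level with exact costs and $\gamma\le1/2$, we determined exactly when this guarantee holds in sufficiently high dimension.

The results are asymptotic, and the excursions in the counterexamples are very rare. We have not determined the smallest dimension in which failure occurs, or whether (3) is sharp for all other schedules. Theorem 1 uses the Lipschitz continuity of reflection on a polytope, and its extension to curved constraint sets remains open.
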